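# The Parameterized Complexity of Cascading Portfolio Scheduling on Two or More Processors

Claude

*Autonomous unpublished manuscript*

## Abstract

A cascading schedule is an ordering of a portfolio of algorithms, which are tried in turn until one succeeds. Eiben, Ganian, Kanj and Szeider (NeurIPS 2019) showed that finding an optimal ordering for a given set of tests is fixed-parameter tractable under seven parameterizations. They asked what happens when $p$ algorithms may run at once.

We answer this question for every fixed $p\ge 2$ in two natural models. When the processors draw algorithms from one common ordering, five of the seven parameterizations become W[1]-hard, including the treewidth of the failure graph. The other two are solved by exhaustive search in time $\mathcal O^*(k!)$, where $k$ is the parameter, and admit no $\mathcal O^*(2^{o(k\log k)})$ algorithm unless FPT = W[1]. On two processors, these lower bounds hold even if all costs are within a factor $1+\varepsilon$ of each other. For unrestricted costs, even an $\mathcal O^*((k!)^{1-\varepsilon})$ algorithm would give an exponential speedup for weighted Max-SAT with clauses of unbounded width. When each processor has its own ordering, exactly one of the seven parameterizations becomes W[1]-hard, and the others remain tractable. When costs do not depend on the test, all seven remain tractable in both models.

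## 1 Introduction

A portfolio of algorithms with complementary strengths can be used without inspecting the instance at hand: one fixes an ordering in advance and follows it until some algorithm succeeds. In CASCADING PORTFOLIO SCHEDULING (CPS) we are given $m$ algorithms, $n$ tests, the cost of each algorithm on each test, and a relation recording which runs succeed. The task is to find an ordering of minimum total cost on the tests.

Eiben, Ganian, Kanj and Szeider [6] solved CPS in time $\mathcal O^*(2^m)$. They also proved it fixed-parameter tractable for six further parameters: the number of tests, two failure degrees, two cover numbers, and the failure treewidth. These parameters depend only on the success relation, and the costs may be arbitrary. Their paper closes by proposing an extension to $p$ algorithms running in parallel, possibly with $p$ as an additional parameter. It does not fix a model, and we consider two.

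**Queue model.** The schedule is still one ordering. Whenever a processor becomes free, it starts the next algorithm, as in Graham's list scheduling [10].

**Lane model.** The algorithms are divided among the processors in advance, and each processor follows its own ordering.

In both models a test costs the time until the first success, and both coincide with CPS for $p=1$.

Solver schedules with one lane per processor are computed in practice by the system *aspeed* [11]. Szyfelbein [17] gives approximation algorithms for the lane model with costs that do not depend on the test. Moseley et al. [15] show that evaluating list policies is hard for independent stochastic jobs. In our setting the tests are listed explicitly, so evaluation is easy. We know of no earlier parameterized analysis of either model.

**Contribution.** We determine which tractability results of [6] extend to a fixed number $p\geq 2$ of processors. Our main result says that in the queue model, the $\mathcal O^*(2^m)$ algorithm gives way to trying all orderings.

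(1) The queue model has no $\mathcal O^*(2^{o(m\log m)})$ algorithm unless FPT = W[1]. An $\mathcal O^*((m!)^{1-\varepsilon})$ algorithm would solve weighted Max-SAT on $N$ variables, with any number of clauses of any width, in time $\mathcal O^*(2^{(1-\varepsilon+o(1))N})$. Both statements hold even if each test has only one successful algorithm (Theorem 2).

The same bounds apply to the test failure degree $d$, for which we give a matching $\mathcal O^*(d!)$ algorithm. The remaining five parameters fare worse.

(2) The queue model is W[1]-hard parameterized by the number of tests, the algorithm failure degree, either cover number, or the failure treewidth (Theorem 7 and Corollary 9).

(3) The lane model is W[1]-hard parameterized by the success cover number, and fixed-parameter tractable for the other six parameters (Theorem 13 and Proposition 14).

On one processor, the results of [6] suggest that the costs have little influence on the complexity. With two processors, an arbitrarily small relative perturbation of the costs matters.

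(4) If costs do not depend on the test, all seven parameters give fixed-parameter tractability in both models, even with $p$ in the input (Theorem 15). Yet for $p=2$, the first statement of (1) and all of (2) hold when all costs are within a factor $1+\varepsilon$ of each other (Theorem 8).

Table 1 summarizes the classification.

| Parameter $k$ | Queue, fixed $p\ge2$ | Lanes, fixed $p\ge2$ | Test-independent costs, any $p$ |
|---|---|---|---|
| Number of algorithms | $\mathcal O^*(k!)$ † | FPT | FPT |
| Test failure degree | $\mathcal O^*(k!)$ † | FPT | FPT |
| Number of tests | W[1]-hard | FPT | FPT |
| Algorithm failure degree | W[1]-hard | FPT | FPT |
| Failure cover number and failure treewidth | W[1]-hard | FPT | FPT |
| Success cover number | W[1]-hard | W[1]-hard | FPT |

Table 1: Our results. For $p=1$ every row is FPT [6]. All W[1]-hard entries are in XP. The entries marked † admit no $\mathcal O^*(2^{o(k\log k)})$ algorithm unless FPT = W[1].

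Bounds of the form $2^{\Omega(k\log k)}$ have usually been derived from the Exponential Time Hypothesis [12, 13]. Recent preprints announce its refutation [5, 16], and we do not use it. We instead use the known connection between satisfiability and the W-hierarchy [1, 4]; see Molter [14] for other running-time lower bounds under FPT ≠ W[1]. Faster algorithms have also been found for Max-SAT with clauses of fixed width [2]. We know of no algorithm with the running time in (1) for unrestricted formulas.

## 2 Preliminaries

**Problem Definition.** An instance $\mathcal I=(\mathcal A,T,\mathrm{cost},S)$ consists of:

- a set $\mathcal A$ of $m$ algorithms and a set $T$ of $n$ tests;
- nonnegative integers $\mathrm{cost}(\alpha,t)$, written in binary;
- a relation $S\subseteq\mathcal A\times T$.

If $(\alpha,t)\in S$, then $\alpha$ is a *solver* of $t$. We assume that every test has a solver.

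A *queue* is a sequence of distinct algorithms. On a test $t$ it is executed as follows. All $p$ processors begin with load $0$. Each algorithm in turn starts at the smallest current load, and its cost on $t$ is added to that load. The result is its *finishing time*.

A *plan* consists of $p$ disjoint sequences of distinct algorithms, called *lanes*. Here the finishing time of an algorithm is its own cost plus the costs of its predecessors in its lane.

A *schedule* is a queue or a plan. It is *valid* if it contains a solver of every test. The *processing cost* of a test is the earliest finishing time of one of its solvers, and the cost of the schedule is the sum of all processing costs. The problems $\mathrm{CPS}^{\rm queue}_p$ and $\mathrm{CPS}^{\rm lane}_p$ ask for a valid queue and a valid plan, respectively, of minimum cost. Unless stated otherwise, $p$ is a constant.

**Parameterized Complexity.** We use the standard classes FPT, W[1], W[2] and XP [9], and write parameters in brackets. The notation $\mathcal O^*$ hides factors polynomial in the input size, and logarithms are binary. As in [9], little-oh in a hypothetical running time is effective: $o(N)$ means at most $N/g(N)$ for large $N$, where $g$ is computable, nondecreasing and unbounded.

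MULTICOLORED CLIQUE asks whether a $k$-partite graph with classes $V_1,\dots,V_k$ has a clique of size $k$. It is W[1]-hard parameterized by $k$ [8]. We may assume that $k\ge2$, that all classes have the same size $\nu$, that $\nu$ is a power of two, and that every two classes are joined by an edge.

**Problem Parameters.** The *failure graph* is the bipartite graph on $\mathcal A\cup T$ whose edges are the pairs outside $S$. The *algorithm* and *test failure degrees* are the maximum degrees on its two sides. The *failure cover number* and *failure treewidth* are its vertex cover number and its treewidth. The *success cover number* is the vertex cover number of the bipartite graph with edge set $S$.

The *failure degeneracy* is the least $k$ for which the vertices of the failure graph can be ordered so that each has at most $k$ later neighbors. Such an order can be found in polynomial time. The failure degeneracy is at most each parameter in Table 1 other than the success cover number.

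**Basic Properties.** We use four facts throughout.

*(P1) Deleting an algorithm delays no other algorithm, and neither does appending one.* For queues, the sorted vector of loads depends monotonically on the costs, and deletion amounts to setting a cost to zero. For plans the fact is immediate.

Call an optimal schedule *minimal* if it has as few algorithms as possible. By (P1), each algorithm in a minimal schedule has a *witness*: a test that it solves strictly earlier than any other algorithm of the schedule. Distinct algorithms have distinct witnesses.

*(P2) Starting times are nondecreasing along a queue.* The first $p$ algorithms start at time $0$, and permuting them changes no finishing time.

*(P3) Sets of tests can be given priorities.* Suppose the tests are divided into sets $T_1,\dots,T_r$. For $i=r-1,\dots,1$, multiply all costs on $T_i$ by one plus the sum of all current costs on the later sets. Optimal schedules then minimize the total processing costs of $T_1,\dots,T_r$ lexicographically.

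*(P4) On two processors, an algorithm of cost $c$ in a queue changes the imbalance from $\delta$ to $|\delta-c|$.* Here the *imbalance* is the absolute difference of the two loads. If the loads sum to $H$, the next algorithm starts at time $(H-\delta)/2$.

It suffices to prove our lower bounds for two processors.

**Lemma 1.** *In both models, the problem on $p$ processors reduces in polynomial time to the problem on $p+1$ processors. The reduction adds one algorithm and one test, and these form the only new pair in $S$.*

*Proof.* Let $K$ be one plus the sum of all costs. Add an algorithm $\gamma$ of cost $K$ on every old test. Add a test solved only by $\gamma$, on which $\gamma$ costs $0$ and every old algorithm costs $K$. Putting $\gamma$ at the front of a queue, or alone in a new lane, preserves the cost of a schedule. This cost is below $K$.

Conversely, in a schedule of cost below $K$, the algorithm $\gamma$ is among the first $p+1$ entries of the queue, or is first in its lane. In the former case we move it to the front by (P2). On each old test it occupies a processor until time $K$. Removing this processor therefore leaves a valid schedule of the old instance with the same cost. □

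## 3 Results for Basic Parameters

This section treats the queue model parameterized by $m$ and by $n$.

### 3.1 Using the Number of Algorithms

By (P1), trying all $m!$ orderings solves the problem. We prove the following lower bounds.

**Theorem 2.** *Fix $p\ge2$, and restrict $\mathrm{CPS}^{\rm queue}_p$ to instances in which every test has exactly one solver.*

*(a) The problem has no $\mathcal O^*(2^{o(m\log m)})$ algorithm unless FPT = W[1].*

*(b) If it has an $\mathcal O^*((m!)^{1-\varepsilon})$ algorithm for some $0<\varepsilon<1$, then weighted Max-SAT on arbitrary CNF formulas with $N$ variables can be solved in time $\mathcal O^*(2^{(1-\varepsilon+o(1))N})$.*

Both parts follow from one reduction.

**Lemma 3.** *Given a CNF formula with $N$ variables and positive integer clause weights, one can construct in polynomial time an instance of $\mathrm{CPS}^{\rm queue}_2$ with $m=(1+o(1))N/\log N$ in which every test has exactly one solver. From any optimal queue one can compute in polynomial time an assignment that minimizes the weight of the falsified clauses.*

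**Proof Strategy.** A small fraction of the algorithms is forced into a fixed order. Each remaining algorithm encodes almost $\log N$ variables by its position among them, as in the permutation encodings of [12, 13]. The difficulty is to evaluate a clause, which may depend on all these positions, without spending any algorithms on that clause.

We use the imbalance as a register. The algorithms placed at one position add their literal counts to the high digits of the register. The fixed algorithms that follow erase those digits one bit at a time. If they meet a true literal, they leave a trace in the low digits that cannot cancel later. Extracting bits by piecewise linear maps, and iterating a folding map, are familiar from the theory of neural networks [3, 18]. Here the folds are supplied by (P4).

*Proof of Lemma 3.* We may assume that $N$ is large and that there is at least one clause. Put
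$$b=\left\lfloor\log\frac{N}{\log^4N}\right\rfloor,\qquad q=2^b,\qquad s=\lceil N/b\rceil,\qquad h=\lceil\log(s+1)\rceil+1,\qquad w=2bh .$$
After adding unused variables, name the variables $y_{i,a}$ with $1\le i\le s$ and $1\le a\le b$. The portfolio consists of:

- an algorithm $\beta$ and three algorithms $\omega_1,\omega_2,\omega_3$;
- algorithms $x_1,\dots,x_s$;
- for each $v\in\{0,1\}^b$, a sequence $R_v$ of $3w$ algorithms, called a *reader*.

Each reader is divided into consecutive triples, called *folds* and indexed by $j=w-1,\dots,0$ in this order. Since $wq=\mathcal O(N/\log^2N)$, we have
$$m=s+3wq+4=(1+o(1))N/\log N .$$

Enumerate $\{0,1\}^b$ as $v_1,\dots,v_q$. A queue is *regular* if it has the form
$$\beta,\ X_{v_1},R_{v_1},\ X_{v_2},R_{v_2},\ \dots,\ X_{v_q},R_{v_q},\ \omega_1,\omega_2,\omega_3 ,$$
where the possibly empty sequences $X_v$ partition $\{x_1,\dots,x_s\}$. It *encodes* the assignment with $y_{i,a}=v[a]$ for $x_i\in X_v$. Every assignment is encoded by some regular queue.

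**Claim 4.** *There are three sets of tests, of polynomial size and with one solver per test, with the following property. The orderings of the whole portfolio that minimize their costs lexicographically are exactly the regular queues, up to exchanging the first two entries.*

*Proof of Claim.* For distinct algorithms $\alpha,\alpha',\alpha''$, let $t(\alpha,\alpha';\alpha'')$ be a test solved only by $\alpha''$, on which $\alpha$ and $\alpha'$ cost $1$ and all other algorithms cost $0$. Its processing cost is $1$ if both $\alpha$ and $\alpha'$ precede $\alpha''$, and $0$ otherwise.

The first set contains all tests $t(\alpha,\alpha';\beta)$. It costs $0$ exactly when $\beta$ is among the first two entries. By (P2) we may then put $\beta$ first. Now $t(\beta,\alpha;\alpha')$ costs $1$ exactly when $\alpha$ precedes $\alpha'$.

The second set contains $t(\beta,\alpha';\alpha)$ whenever $\alpha'$ directly follows $\alpha$ in the sequence $R_{v_1},\dots,R_{v_q},\omega_1,\omega_2,\omega_3$. It also contains $t(\beta,\rho;x_i)$ for each $i$, where $\rho$ is the last algorithm of $R_{v_q}$. This set costs $0$ exactly when that sequence appears in order and every $x_i$ precedes $\rho$.

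The third set contains $t(\beta,f;x_i)$ and $t(\beta,x_i;l)$ for each $i$ and each reader, where $f$ and $l$ are the reader's first and last algorithms. These two tests together cost $2$ if $x_i$ lies between $f$ and $l$, and $1$ otherwise. So the third set costs at least $sq$, with equality exactly when no reader is interrupted. □

We next define costs for a fixed clause $C$. Divide the bit positions $0,\dots,w-1$ into $2b$ *fields* of $h$ consecutive positions. Index the fields by the pairs $(a,\sigma)$ with $1\le a\le b$ and $\sigma\in\{0,1\}$. Let $Y_i$ be the integer whose field $(a,\sigma)$ holds $1$ if setting $y_{i,a}=\sigma$ makes a literal of $C$ true, and $0$ otherwise.

For a regular queue, put $Y(v)=\sum_{x_i\in X_v}Y_i$. Since $s<2^{h-1}$, this sum has no carries between fields, and the top bit of every field is $0$. The encoded assignment satisfies $C$ if and only if
$$\text{field }(a,v[a])\text{ of }Y(v)\text{ is nonzero for some }v\text{ and }a. \tag{1}$$

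Call fold $j$ of $R_v$ *marked* if position $j$ lies in a field of the form $(a,v[a])$ and is not the top position of that field. Number all folds from $1$ to $wq$. Give the $r$-th fold the *tag* $\eta=2^r$ if it is marked, and $\eta=0$ otherwise. Put
$$U=2^{wq+3},\qquad L=2^{w+1}U .$$
The tags sum to less than $U/4$. The costs for $C$ are as follows.

- The algorithm $\beta$ costs $L$.
- The algorithm $x_i$ costs $UY_i$.
- The three algorithms of a fold with index $j$ and tag $\eta$ cost $L-\theta$, $L$ and $2L-\theta$, in this order, where
$$\theta=2^jU-U/2+\eta/2 .$$

Note that $\theta$ is an integer and $0<\theta<L/2$.

**Claim 5.** *With these costs, the imbalance of a regular queue just before $\omega_1$ is $L-e$ for an integer $e$ with $|e|<U/4$. Moreover, $e=0$ if and only if the encoded assignment falsifies $C$.*

*Proof of Claim.* Write the imbalance as $L-z$, so that $z=0$ after $\beta$. We show that after each $x_i$ and after each fold,
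$$z=UY+e$$
for an integer $0\le Y<2^w$ and a signed sum $e$ of tags of distinct folds executed so far. We also show that $Y=0$ after each reader. The invariant implies $|e|<U/4$ and $|z|<L/2$.

Suppose that $Y=0$ before $X_v$. Since $Y(v)<2^w$, no algorithm of $X_v$ costs more than the current imbalance. By (P4), each therefore adds its cost to $z$. Thus $R_v$ is entered with $Y=Y(v)$.

The three algorithms of a fold change the imbalance as follows:
$$L-z\ \longmapsto\ |z-\theta|\ \longmapsto\ L-|z-\theta|\ \longmapsto\ L-\theta+|z-\theta| .$$
So the fold leaves $z$ unchanged if $z\le\theta$, and replaces it by $2\theta-z$ otherwise. In the second case we call the fold *active*.

Suppose that fold $j$ is entered with $Y<2^{j+1}$, which holds for $j=w-1$. If $Y<2^j$, then $z<2^jU-3U/4<\theta$, and the fold is not active. If $Y\ge2^j$, then $z>2^jU-U/4>\theta$, and the fold performs the update
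$$Y\leftarrow 2^{j+1}-1-Y,\qquad e\leftarrow\eta-e .$$
In both cases $Y<2^j$ afterwards. This proves the invariant, and shows that $Y=0$ after fold $0$.

An active fold complements the remaining bits of $Y$. By downward induction on $j$, the value of $Y$ on entering fold $j$ consists of bits $j,\dots,0$ of $Y(v)$, complemented exactly when bit $j+1$ of $Y(v)$ is $1$. Here bit $w$ is $0$. Hence fold $j$ is active exactly when bits $j$ and $j+1$ of $Y(v)$ differ.

The top bit of a field is $0$, so a field is nonzero exactly when two adjacent bits inside it differ. Therefore (1) holds exactly when some marked fold is active.

The final value of $e$ is a sum, with signs, of the tags of all active folds. The nonzero tags are distinct powers of two, and a nonempty signed sum of distinct powers of two is nonzero. So $e=0$ exactly when no marked fold is active. □

**Claim 6.** *There are four tests, each solved only by $\omega_3$, and a number $K_C$ with the following property. On a regular queue, the four tests together cost $K_C+1$ if the encoded assignment falsifies $C$, and $K_C$ otherwise.*

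*Proof of Claim.* All four tests use the costs defined above, whose sum we denote by $H$. The algorithm $\omega_3$ costs $0$ on each of them.

For each $g\in\{-1,1\}$, take one test on which $\omega_1$ costs $L-g$ and $\omega_2$ costs $L$. Just before $\omega_3$, the imbalance is $L-|e-g|$ and the loads sum to $H+2L-g$. The processing cost is therefore
$$\tfrac12\bigl(H+L-g+|e-g|\bigr).$$

Take also two tests on which $\omega_1$ costs $L$ and $\omega_2$ costs $0$. Each has processing cost $\frac12(H+L-|e|)$. The total for the four tests is
$$2(H+L)+\tfrac12\bigl(|e-1|+|e+1|\bigr)-|e| .$$
For an integer $e$, this equals $2(H+L)+1$ if $e=0$, and $2(H+L)$ otherwise. The claim follows from Claim 5. □

Include these four tests for every clause, with their costs multiplied by the weight of the clause. By (P3), give the three sets of Claim 4 priority over them, in order. The instance has polynomial size.

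Given an optimal queue, append any missing algorithms and exchange the first two entries if necessary. The result is optimal, and it is regular by Claim 4. By Claim 6, it encodes an assignment of minimum falsified weight. □

*Proof of Theorem 2.* By Lemma 1 we may take $p=2$. In Lemma 3,
$$\log(m!)\le m\log m\le(1+o(1))N ,$$
which proves (b). Likewise, an algorithm as in (a) decides satisfiability of arbitrary CNF formulas in time $\mathcal O^*(2^{N/g(N)})$, for some computable, nondecreasing, unbounded $g$.

We finish with the standard argument [1, 4]. Given an instance of MULTICOLORED CLIQUE, encode the vertex chosen from each class by $\log\nu$ variables. Exclude each nonadjacent pair from different classes by one clause. The formula has polynomial size and $N=k\log\nu$ variables. If $g(N)\ge k$, then $2^{N/g(N)}\le\nu$. Otherwise $N$ is bounded by a computable function of $k$. Hence MULTICOLORED CLIQUE is in FPT. □

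### 3.2 Using the Number of Tests

**Theorem 7.** *For every fixed $p\ge2$, $\mathrm{CPS}^{\rm queue}_p$[number of tests] is W[1]-hard, even with costs written in unary.*

*Proof.* We reduce from MULTICOLORED CLIQUE to the case $p=2$, using the edge representation method of [8]. Identify each class with $\{1,\dots,\nu\}$. The *items* are the vertices and edges. They form $k+\binom k2$ *groups*: the classes, and the edge sets between pairs of classes.

For each ordered pair $i\ne j$, introduce two *coordinates*. A vertex $u\in V_i$ has weights $(u,\nu-u)$ in them. An edge between $V_i$ and $V_j$ whose end in $V_i$ is $u'$ has weights $(\nu-u',u')$. All other items have weights $(0,0)$.

If one item is chosen from each group, both sums are at most $\nu$ exactly when $u=u'$. So a clique exists if and only if some such choice has total weight at most $\nu$ in every coordinate.

The algorithms are the items together with $\beta,\omega_1,\omega_2$. The tests are listed below, and unlisted costs are $0$.

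| Test | Solvers | Costs |
|---|---|---|
| $t_\beta$ | $\beta$ | $1$ for every algorithm except $\beta$ |
| $t_\omega$ | $\omega_1$ | $1$ for $\beta$ and $\omega_2$ |
| one per group $X$ | the members of $X$ | $1$ for $\beta$ and $\omega_1$ |
| one per coordinate | $\omega_2$ | $\nu$ for $\beta$, $\nu+1$ for $\omega_1$, and its weight for each item |

There are $\mathcal O(k^2)$ tests. Give the first three rows jointly priority over the last. Up to exchanging the first two entries, these rows cost $0$ exactly when $\beta$ is first, some member of each group precedes $\omega_1$, and $\omega_1$ precedes $\omega_2$. We may thus restrict attention to such queues.

Consider a coordinate test, and let $\lambda\ge\nu$ be the larger load just before $\omega_1$. After $\omega_1$, both loads are at least $\min\{\lambda,\nu+1\}$, so the test costs at least $\nu$. If the items preceding $\omega_1$ weigh more than $\nu$ in this coordinate, then the loads before $\omega_1$ sum to more than $2\nu$. In that case $\lambda\ge\nu+1$, and the test costs more than $\nu$. Hence, if every coordinate test costs $\nu$, choosing from each group one item that precedes $\omega_1$ yields a clique.

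Conversely, given a clique, take the queue consisting of $\beta$, the vertices and edges of the clique, $\omega_1$, and $\omega_2$. On every coordinate test, the loads before $\omega_1$ are $\nu$ and at most $\nu$. Thus $\omega_2$ starts at time $\nu$.

The optimum is therefore $2k(k-1)\nu$ if and only if a clique exists. All costs remain polynomially bounded after applying (P3) and Lemma 1. □

### 3.3 Almost Equal Costs

The reductions above use both zero and large costs. The contrast between them can be removed.

**Theorem 8.** *Fix $\varepsilon>0$. For $p=2$, Theorem 2(a) and Theorem 7 hold even for instances whose costs all lie in an interval $[K,(1+\varepsilon)K]$, where $K>0$ depends on the instance.*

*Proof.* The instances of Lemma 3 and Theorem 7 have a common form. Their algorithms are partitioned into $g\le n$ groups, some or all of them singletons. Every group solves some test. The solvers of each test form one group and have equal costs on that test. By (P1) and (P2), in any instance of this form it suffices to consider queues with exactly one member of each group.

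Add two algorithms $\gamma_1,\gamma_2$ and $g$ further algorithms called *fillers*, each as a singleton group. Every cost of the new instance will be $K$ plus an *excess*. The tests and their excesses are as follows.

- On an old test, each old algorithm has its old cost as excess, and each new algorithm has excess $0$. The solvers are unchanged.
- Each old group solves a new *parity test*. On it, $\gamma_1$ has excess $W$ and all other algorithms have excess $0$. Here $W$ is one plus the sum of the old costs.
- Further tests, with all excesses $0$, are added so that each old group and each filler solves exactly $n+1$ tests, and each $\gamma_i$ solves exactly $n+2$. Each of these tests is solved by one group.

Let $E$ be the sum of all excesses, and put $K=\lceil1/\varepsilon\rceil E+1$. All costs lie in $[K,(1+\varepsilon)K]$. The new instance again has the above form, so consider a queue with one member of each group.

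Since $K>E$, on every test the entries $2r-1$ and $2r$ run on different processors. The first of them runs on a processor with smaller accumulated excess. Each finishes at time $rK$ plus the excess accumulated on its processor, including its own. We say that these two entries form *round* $r$.

The cost of the queue is $K$ times the sum, over all tests, of the round of the test's solver, plus a term of at most $E$. That sum is minimized exactly when $\gamma_1$ and $\gamma_2$ form round $1$.

Given this, a parity test contributes excess $0$ if its solver has an odd position, and $W$ otherwise. So an optimal queue has the old algorithms in positions $3,5,\dots,2g+1$ and the fillers in the remaining positions. On each old test, the accumulated excesses now evolve exactly as the loads do in the old instance.

The two optima therefore differ by a known constant, and deleting the new algorithms gives an optimal queue of the old instance. The new instance has at most $2m+2$ algorithms and $\mathcal O(n^2)$ tests. The construction preserves unique solvers and polynomially bounded costs. □

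## 4 Results for Degree Parameters and Cover Numbers

The algorithm failure degree, both cover numbers and the failure treewidth are at most $n$. The test failure degree is at most $m$. Section 3 thus gives the following.

**Corollary 9.** *For every fixed $p\ge2$, $\mathrm{CPS}^{\rm queue}_p$ is W[1]-hard parameterized by the algorithm failure degree, either cover number, or the failure treewidth. Both parts of Theorem 2 hold with the test failure degree in place of $m$.*

We complement these bounds by algorithms. The first adapts the argument for the test failure degree in [6].

**Proposition 10.** *For every fixed $p$, $\mathrm{CPS}^{\rm queue}_p$ can be solved in time $\mathcal O^*(d!)$, where $d$ is the test failure degree. It is in XP parameterized by the failure degeneracy. Both models are in XP parameterized by the success cover number.*

*Proof.* Let $\alpha_1,\dots,\alpha_r$ be a minimal optimal queue, with witnesses $t_1,\dots,t_r$. On $t_i$, every solver preceding $\alpha_i$ is still running when $\alpha_i$ starts. So at most $p-1$ predecessors of $\alpha_i$ solve $t_i$.

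In particular, the queue contains at most $p$ solvers of $t_r$. Guess $t_r$ and these solvers, add the at most $d$ algorithms that fail on $t_r$, and try all orderings. There are at most $n(m+1)^p(d+p)!=\mathcal O^*(d!)$ candidates. By (P1), one of them is optimal.

Now let $k$ be the failure degeneracy. The $2r$ vertices $\alpha_i,t_i$ span at least $\sum_{i=1}^r(i-p)$ edges of the failure graph, and at most $2rk$. Hence $r<4k+2p$, and we can enumerate all queues up to this length.

Finally, in either model, the algorithms of a minimal optimal schedule and their witnesses form a matching in $S$. The number of these algorithms is thus at most the success cover number. □

The exponent in these algorithms grows with $p$. For the failure parameters, treating $p$ as an additional parameter does not remove this dependence.

**Proposition 11.** *Both models are W[2]-hard parameterized by $p$, even if every algorithm solves every test and all costs are $1$ or $2$.*

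*Proof.* We reduce from SET COVER, which is W[2]-hard parameterized by the solution size $p$ [9]. The sets become algorithms and the elements become tests. A set costs $1$ on its elements and $2$ elsewhere.

Every test is solved as soon as the first algorithm finishes. Only the at most $p$ algorithms that start at time $0$ therefore matter. The optimum is $n$ exactly when at most $p$ sets cover all elements. □

## 5 Results for Lanes and Test-Independent Costs

Our lower bounds for queues rely on different tests distributing the algorithms differently among the processors. We now consider two settings in which this cannot happen.

Let $k$ be the failure degeneracy. The *head* of a sequence of distinct algorithms is its shortest prefix that leaves at most $k$ tests unsolved. If there is no such prefix, the head is the whole sequence. The next lemma uses Eppstein's argument for listing bicliques in sparse graphs [7].

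**Lemma 12.** *Every head has length at most $k+1$. A list containing all heads can be computed in time $\mathcal O^*(2^{\mathcal O(k\log k)})$.*

*Proof.* Consider a head of length at least two, and let $P$ consist of all its algorithms but the last. The set $Z$ of tests on which all of $P$ fail has more than $k$ elements. In a degeneracy order, the first vertex of $P\cup Z$ cannot lie in $P$, since it would have more than $k$ later neighbors. So it is a test, and $P$ is contained in its at most $k$ later neighbors. It suffices to enumerate this test, an ordered subset of its later neighbors, and the last algorithm. □

### 5.1 Using Separate Lanes

**Theorem 13.** *For every fixed $p$, $\mathrm{CPS}^{\rm lane}_p$ can be solved in time $\mathcal O^*(2^{\mathcal O(k\log k)})$, where $k$ is the failure degeneracy.*

*Proof.* Consider a minimal optimal plan, and split each lane into its head and the remaining *tail*. If a tail is nonempty, its head leaves at most $k$ tests unsolved. The witnesses of the tail's algorithms are among these tests, so the tail has length at most $k$.

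Guess the $p$ heads by Lemma 12, and guess the lengths of the tails. Let $Z$ be the set of tests left unsolved by the head of at least one lane with a nonempty tail. Then $|Z|\le pk$, and the heads determine the processing cost of each test outside $Z$.

For each $t\in Z$, guess the position of an earliest solver among the at most $p(2k+1)$ positions of the plan. Discard the guess if the heads overlap, if they leave a test outside $Z$ unsolved, or if a test is assigned to a head algorithm that does not solve it.

It remains to fill the tail positions with distinct unused algorithms, each of which solves all tests assigned to its position. Charge each $t\in Z$ the finishing time of its assigned position. Placing $\alpha$ at a tail position then contributes $\sum_t\mathrm{cost}(\alpha,t)$, summed over the tests assigned to this position or a later one in the same lane. The best filling is therefore a minimum-cost bipartite matching.

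Each resulting plan is valid and costs at most the amount charged. For the correct guesses, that amount is the optimum. For fixed $p$, the number of guesses is $\mathcal O^*(2^{\mathcal O(k\log k)})$. □

This covers six of the seven parameters. The seventh is hard.

**Proposition 14.** *For every fixed $p\ge2$, $\mathrm{CPS}^{\rm lane}_p$[success cover number] is W[1]-hard.*

*Proof.* By Lemma 1 we may take $p=2$. Given an instance of MULTICOLORED CLIQUE with edge set $E$, let the algorithms be the vertices together with $\beta$ and $\omega$. The tests are as follows, and unlisted costs are $0$.

- A test $t_\beta$ is solved only by $\beta$. All other algorithms cost $1$ on it.
- For each class $V_i$, a test $t_i$ is solved exactly by the members of $V_i$. Both $\beta$ and $\omega$ cost $1$ on it.
- For each edge $uv$ with $u\in V_i$ and $v\in V_j$, a test $t_{uv}$ is solved exactly by $\beta$ and $\omega$. On it, $\beta$ and the vertices of $(V_i\cup V_j)\setminus\{u,v\}$ cost $1$.

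The set $\{\beta,\omega,t_1,\dots,t_k\}$ covers $S$. Give the first two kinds of tests jointly priority over the third. They cost $0$ exactly when $\beta$ starts one lane and the other lane contains, for each $i$, a member of $V_i$ not preceded by $\omega$.

In such a plan, $t_{uv}$ costs at most $1$. It costs $0$ exactly when $\omega$ is in the second lane and $u,v$ are the only members of $V_i\cup V_j$ before it. At most one edge per pair of classes has this property. If every pair has such an edge, these edges form a clique. Conversely, any clique can be placed before $\omega$. So the optimum is $|E|-\binom k2$ if and only if a clique exists. □

### 5.2 Using Test-Independent Costs

**Theorem 15.** *Suppose that $\mathrm{cost}(\alpha,t)$ depends only on $\alpha$, and let $p$ be part of the input. Then both models can be solved in time $\mathcal O^*(2^{\mathcal O(k\log k)})$, where $k$ is either the failure degeneracy or the success cover number.*

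*Proof.* We first check that the two models have the same optimum. A queue is executed identically on all tests, and so defines a plan of the same cost. Conversely, list the algorithms of a plan by starting time, breaking ties consistently with the lanes. When $\alpha$ starts in the plan, at most $p-1$ algorithms listed before it are unfinished. By induction, the resulting queue starts every algorithm no later than the plan does.

Fix an optimal plan. We define a set $P$ of its algorithms and a set $Z$ of tests.

- If $k$ is the failure degeneracy, sort the plan's algorithms by finishing time. Let $P$ be the head of this sequence, and let $Z$ consist of the tests that $P$ leaves unsolved.
- If $k$ is the success cover number, compute a minimum vertex cover of the bipartite graph $S$. Let $P$ consist of the algorithms of this cover that occur in the plan, and let $Z$ consist of the tests of the cover.

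In both cases $|P|\le k+1$ and $|Z|\le k$, and every test outside $Z$ has an earliest solver in $P$.

Assign each test in $Z$ to one of its earliest solvers. Replace each algorithm outside $P$ by a cheapest algorithm that solves all tests assigned to it, breaking ties by a fixed rule. If no test is assigned to it, delete it instead. If this creates several copies of an algorithm, keep one that finishes first. None of these steps increases the cost.

Some optimal plan therefore uses only $P$ and the cheapest solvers of the blocks of a partition of a subset of $Z$. There are $\mathcal O^*(2^{\mathcal O(k\log k)})$ choices for $P$ and the partition. Each choice gives at most $2k+1$ algorithms, and we try all their orderings as queues. □

## 6 Conclusion

We classified the parallel extension of CASCADING PORTFOLIO SCHEDULING, for each fixed number of processors, under the seven parameters for which Eiben et al. proved tractability. Assuming FPT ≠ W[1], six of their results extend to separate lanes. Only two extend to a common queue, and for these two the exponent of exhaustive search is optimal up to a constant factor. Improving that constant would yield an exponentially faster algorithm for unrestricted weighted Max-SAT.

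The source of the hardness is the cost mapping. All seven results extend when costs are independent of the test. On two processors, variations within a factor $1+\varepsilon$ already suffice for all our lower bounds on queues that rest on FPT ≠ W[1].

Two questions remain open. The reduction behind Theorem 2 uses costs of superpolynomial magnitude, and we do not know whether part (b) holds with costs polynomial in $m$. We also do not know whether the factor $\log k$ in the exponents of Theorems 13 and 15 is necessary.
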